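\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{\LARGE \bf Robust Stability Analysis of Quantum Systems with Resonant Hamiltonian Perturbations of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the robust mean square stability of a linear quantum system whose Hamiltonian is perturbed by two unknown terms. One is sector bounded. The other commutes with given quadratic operators, such as the Manley--Rowe invariants of wave mixing, but is unrestricted in degree and size. A matrix inequality is shown to be sufficient for stability. With $r$ Manley--Rowe invariants, it is also necessary, and gives the exact worst case exponent, if $r=1$, if $r=2$ and the sector has zero gain, or if the system is an acyclic network with damping and uncertainty outputs attached to single modes. Necessity can fail for $r=3$. For every $r$, a necessary and sufficient condition is obtained when the perturbations may switch in time and the sector bounded term is anti-Wick quantized. The results yield a global, closed form stability threshold for an uncertain optical parametric amplifier.
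\end{abstract}

\section{Introduction}
Open quantum systems are often specified by a scattering matrix $S$, coupling operators $L$ and a Hamiltonian $H$; e.g., see \cite{GJ09}. The paper \cite{PUJ} gives a small gain stability condition for such systems when a known linear model is perturbed by a sector bounded Hamiltonian. The paper \cite{P13} treats perturbations depending on several variables. Related work gives Popov conditions \cite{JPU,PKerr}, performance bounds \cite{P14}, and results for dynamic \cite{Pdyn} and Weyl quantized \cite{SVP} perturbations.

These conditions are sufficient only, and they require the gradient of the perturbation to obey a linear bound. This excludes the optical parametric amplifier (OPA) which motivates \cite{P13}, since its Hamiltonian is cubic. Accordingly, \cite{P13} analyzes the OPA semi-classically on a bounded region, and \cite{PKerr} assumes that its Kerr medium saturates. However, such interactions are resonant: they conserve certain weighted photon numbers, the Manley--Rowe invariants.

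A nonlinearity drops out of a Lyapunov inequality if it conserves the Lyapunov function. This idea is well known. It underlies the energy method for fluids and its matrix inequality versions \cite{KSH,BLSH}, and also photon number bounds for bosonic systems; e.g., see \cite{GGCT}. The harder question is whether anything is lost by using it. For a fixed classical quadratic nonlinearity, \cite{LHS} shows that a boundedness test of this kind is necessary with two state variables but not with three. Here the nonlinearity is an unknown quantum Hamiltonian, and the number of modes is arbitrary.

In this paper, we add an arbitrary resonant term to the perturbations of \cite{P13}. Theorem \ref{T1} gives a sufficient matrix inequality for this larger class, and proves that it is necessary in three cases: one invariant, two invariants with zero sector gain, and acyclic networks. Without the resonant term, the inequality reduces to a corrected form of the condition in \cite{P13}. Theorem \ref{T2} gives an exact condition for any number of invariants, for switched perturbations whose sector bounded part is anti-Wick quantized. It also shows that the matrix inequality can be conservative with three invariants. Finally, we find the exact global robust stability threshold for the OPA.

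\section{Robust Stability of Quantum Systems with Resonant Perturbations}
\label{sec:main}
Let $a$ be a vector of $n$ annihilation operators, $a^\#$ the vector of their adjoints, and $x=[a^T\ a^\dagger]^T$. For matrices, $^\#$ denotes complex conjugation. We call a matrix $\left[\begin{smallmatrix}X_1&X_2\\X_2^\#&X_1^\#\end{smallmatrix}\right]$ doubled-up, and write $\mathcal D$ for the Hermitian doubled-up $2n\times2n$ matrices. Also, $J=\diag(I,-I)$ and $V_P=x^\dagger Px$ for $P\in\mathcal D$. All operators are defined on the space $\mathcal S$ of vectors having finite photon number moments of every order. Commutators and operator inequalities are understood as forms on $\mathcal S$. For a vector of operators, $\|x\psi\|^2=\sum_j\|x_j\psi\|^2$. The letter $K$ denotes a constant which may change from line to line.

The systems under consideration have $S=I$ and
\begin{equation}
\label{sys}
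H=\tfrac12x^\dagger Mx+f+g,\qquad L=[N_1\ N_2]x,
\end{equation}
where $M\in\mathcal D$, $N_1$ and $N_2$ are known. The uncertainty output is $z=[E_1\ E_2]x$. We let $N$ and $E$ be the corresponding doubled-up matrices, and $F=-\imath JM-\frac12JN^\dagger JN$. The generator is
\[
\mathcal G(X)=\Gamma^*X+X\Gamma+\sum_iL_i^*XL_i,
\]
where $\Gamma=-\imath H-\frac12L^\dagger L$. By Lemma 4 of \cite{P13}, $[x,V_P]=2JPx$ and
\begin{equation}
\label{ids}
\begin{split}
[V_P,\tfrac12x^\dagger Mx]&=x^\dagger(PJM-MJP)x,\\
\mathcal G(V_P)&=x^\dagger(F^\dagger P+PF)x\\
&\quad-\imath[V_P,f+g]+\mbox{const}.
\end{split}
\end{equation}

Given $\gamma>0$ and $\delta\ge0$, the set $\mathcal W$ of sector bounded perturbations consists of the symmetric operators $f$ such that
\begin{multline}
\label{sector}
|\langle\psi,[V_P,f]\psi\rangle|\le\tfrac2\gamma\|EJPx\psi\|\,\|Ex\psi\|\\
+\delta\|P\|\,\|x\psi\|
\end{multline}
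for all $P\in\mathcal D$ and unit vectors $\psi\in\mathcal S$. Adding a coherent drive to $f$ only changes $\delta$.

For a suitable $\delta$, this set contains the perturbations of \cite{P13}, provided their formal series define operators on $\mathcal S$ obeying the commutator expansion in Lemma 3 of that paper. Indeed, that expansion and the derivative bounds assumed there bound the left side of (\ref{sector}) by
\[
2\|[z^\#,V_P]\psi\|\left(\gamma^{-1}\|z^\#\psi\|+K\right)+K\|P\|.
\]
The commutation relations give $\|z^\#\psi\|\le\|Ex\psi\|/\sqrt2+K$ and $\|[z^\#,V_P]\psi\|\le\sqrt2\|EJPx\psi\|+K\|P\|$. Since $\|x\psi\|\ge1$, (\ref{sector}) follows.

Next, let $\mathcal P\subset\mathcal D$ be a real subspace containing a positive-definite matrix. The set of resonant perturbations is
\[
\mathcal R=\{g\mbox{ symmetric}:[V_P,g]=0\ \ \forall P\in\mathcal P\}.
\]
We say that $\mathcal P$ is given by \emph{$r$ Manley--Rowe invariants} if
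\[
\mathcal P=\{\diag(\Omega^T\theta,\Omega^T\theta):\theta\in\mathbb R^r\},
\]
where $\Omega$ is an integer $r\times n$ matrix of rank $r$ whose first row is positive. Then $\mathcal R$ contains every symmetric polynomial built from monomials $\prod_j(a_j^*)^{k_j}a_j^{l_j}$ with $\Omega k=\Omega l$.

A \emph{solution} of (\ref{sys}) is a weakly continuous family of density operators $\rho(t)$ such that, writing $\langle X\rangle_t=\tr(\rho(t)X)$, the energy $\langle x^\dagger x\rangle_t$ is locally bounded and
\begin{equation}
\label{master}
\langle X\rangle_t=\langle X\rangle_0+\int_0^t\langle\mathcal G(X)\rangle_s\,ds
\end{equation}
for all $X=|\psi\rangle\langle\psi'|$ with $\psi,\psi'\in\mathcal S$. By Lemma \ref{Lwp} below, each initial state of finite energy has exactly one solution.

\begin{definition}[See also \cite{PUJ,P13}]
\label{D1}
The system (\ref{sys}) is \emph{robustly mean square stable} if there are $c_1,c_2>0$ and $c_3\ge0$ such that, for all $f\in\mathcal W$ and $g\in\mathcal R$, every solution satisfies
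\begin{equation}
\label{ms}
\langle x^\dagger x\rangle_t\le c_1e^{-c_2t}\langle x^\dagger x\rangle_0+c_3\quad\forall t\ge0.
\end{equation}
\end{definition}

Our stability test is the inequality
\begin{equation}
\label{qmi}
F^\dagger P+PF+PJE^\dagger EJP+\gamma^{-2}E^\dagger E<2\lambda P.
\end{equation}
For fixed $\lambda\in\mathbb R$, a Schur complement makes this linear in $P$. Let $\lambda_*$ be the infimum of those $\lambda$ for which (\ref{qmi}) has a solution $P\in\mathcal P$ with $P>0$. Thus $\lambda_*<0$ exactly when there is such a solution for $\lambda=0$.

We call the system \emph{acyclic} if the following hold. Each $L_i$ is a multiple of one $a_j$ or $a_j^*$, and $E^\dagger E$ is diagonal. Also, apart from a constant and multiples of the $a_j^*a_j$, the nominal Hamiltonian consists of one term $c\,a_j^*a_k$ or $c\,a_ja_k$, plus its adjoint, for each edge $\{j,k\}$ of a graph without cycles or loops. The coefficient $c$ may depend on the edge.

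\begin{theorem}
\label{T1}
(a) For every $\lambda>\lambda_*$ there is a $K$ such that, for all $f\in\mathcal W$, $g\in\mathcal R$ and $t\ge0$,
\[
\langle x^\dagger x\rangle_t\le Ke^{2\lambda t}\langle x^\dagger x\rangle_0+K\int_0^te^{2\lambda s}ds.
\]
In particular, (\ref{sys}) is robustly mean square stable if $\lambda_*<0$.

(b) Suppose that $\mathcal P$ is given by $r$ Manley--Rowe invariants, and that one of the following holds:
\begin{itemize}
\item[(i)] $r=1$;
\item[(ii)] $r=2$ and $E=0$;
\item[(iii)] the system is acyclic.
\end{itemize}
Then for every $\lambda<\lambda_*$ there are time-invariant $f\in\mathcal W$, $g\in\mathcal R$ and $c>0$ such that, for each $t\ge0$,
\begin{equation}
\label{lower}
\langle x^\dagger x\rangle_t\ge ce^{2\lambda t}\langle x^\dagger x\rangle_0
\end{equation}
for some coherent initial states of arbitrarily large energy. Hence (\ref{sys}) is robustly mean square stable if and only if $\lambda_*<0$. If $\lambda_*>0$, a single pair $f,g$ has a solution with unbounded energy.
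\end{theorem}

Before proving the theorem, we compare it with Theorem 1 of \cite{P13}. For $\mathcal P=\mathcal D$, the strict bounded real lemma \cite{ZDG} in real coordinates shows that $\lambda_*<0$ if and only if $F$ is Hurwitz and $\|E(sI-F)^{-1}JE^\dagger\|_\infty<\gamma$. The proof in \cite{P13} uses a positive-definite solution $P\in\mathcal D$ of
\[
F^\dagger P+PF+4PJDJP+\gamma^{-2}D<0,
\]
where $D=[E_2^\#\ E_1^\#]^\dagger[E_2^\#\ E_1^\#]$. Conjugate this inequality, exchange its block rows and its block columns, and add the result to the original. This shows that $2P$ solves (\ref{qmi}) with $\lambda=0$. So part (a) applies whenever that proof does.

The hypothesis stated in \cite{P13} is that $F$ is Hurwitz and $\|\tilde E(sI-F)^{-1}J\tilde E^\dagger\|_\infty<\gamma/2$, where $\tilde E=[E_1\ E_2]$. This does not ensure a solution in $\mathcal D$, and is not sufficient for stability. For example, take the nominal Hamiltonian $a_1^*a_1-a_2^*a_2$, with $L=\sqrt2a$ and $z=a_1+a_1^*+\imath(a_2+a_2^*)$. The transfer function is then zero. Yet $f=-(z+z^*)^2/4$ meets the bounds of \cite{P13} with $\gamma=1$, and gives a linear system with the eigenvalue $\sqrt3-1>0$.

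The proof of Theorem \ref{T1} uses four lemmas. The first is a variant of known well-posedness criteria \cite{CF,GMR}, proved here because $H$ need not be a polynomial. Its hypothesis holds for (\ref{sys}) with any positive-definite $P\in\mathcal P$.

\begin{lemma}
\label{Lwp}
Let $V_0=V_P$ with $P>0$, and suppose $\pm\imath[V_0,H]\le KV_0$. Then each initial state of finite energy has a unique solution. Suppose also that $V:\mathcal S\to\mathcal S$ is non-negative, commutes with $V_0$, and satisfies $\mathcal G(V)\le cV+b$ with $c\in\mathbb R$, $b\ge0$. Then
\begin{equation}
\label{lyap}
\langle V\rangle_t\le e^{ct}\langle V\rangle_0+b\int_0^te^{cs}ds.
\end{equation}
\end{lemma}

\noindent{\em Proof:}
Let $\Pi$ be the spectral projection of $V_0$ on $[0,\ell]$. By Williamson's normal form, $\Pi$ has finite rank, its range lies in $\mathcal S$, and $\Pi\psi\to\psi$ in $\mathcal S$ as $\ell\to\infty$. On operators $X=\Pi X\Pi$, the map $\mathcal G_\ell(X)=\Pi\mathcal G(X)\Pi$ generates a completely positive semigroup, and
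\begin{align*}
\mathcal G_\ell(\Pi)&=-Y,\qquad Y=\textstyle\sum_i\Pi L_i^*(I-\Pi)L_i\Pi\ge0,\\
\mathcal G_\ell(\Pi V)&=\Pi\mathcal G(V)\Pi-\textstyle\sum_i\Pi L_i^*(I-\Pi)VL_i\Pi.
\end{align*}
Hence the dual semigroup contracts the trace norm, and the evolution $\rho_\ell(t)$ of $\Pi\rho(0)\Pi$ obeys (\ref{lyap}). We may take $V=V_0$, and then the subtracted sum is at least $\ell Y$. So on bounded time intervals the energy of $\rho_\ell$ is bounded uniformly in $\ell$, and the lost trace $\int_0^t\tr(\rho_\ell Y)ds$ is $O(1/\ell)$.

Sets of bounded energy are compact in trace norm. Also, each matrix element of $\rho_\ell$ between eigenvectors of $V_0$ is Lipschitz in $t$, uniformly in $\ell$. Thus a subsequence converges for every $t$ to density operators which satisfy (\ref{master}) for eigenvectors $\psi,\psi'$. The equation extends to $\mathcal S$, on which $H$ is continuous by the closed graph theorem. The bound (\ref{lyap}) passes to the limit by Fatou's lemma.

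For uniqueness, let $\sigma$ be the difference of two solutions with the same initial state. Put $\Lambda=V_0^{1/2}$ and $\Theta=\vartheta(V_0/\ell)$, where $\vartheta$ is smooth, supported in $(-1,1)$, and equal to one near zero. Represent $\vartheta$ by its Fourier integral and use
\[
[e^{\imath sV_0},Z]=\imath\int_0^se^{\imath tV_0}[V_0,Z]e^{\imath(s-t)V_0}dt.
\]
This shows that $\Lambda^{-1}[\Theta,\Gamma]\Lambda^{-1}$ and $[\Theta,L_i]\Lambda^{-1}$ have norm $O(1/\ell)$. By (\ref{master}), $\Theta\sigma\Theta$ obeys the equation dual to $\mathcal G_\ell$ with the forcing term
\[
\Pi[\Theta,\Gamma]\sigma\Theta+\sum_i\Pi\left([\Theta,L_i]\sigma L_i^*\Theta+L_i\Theta\sigma[L_i^*,\Theta]\right)\Pi.
\]
Since $\|\Lambda\sigma\Lambda\|_1$ is locally bounded and $\|\Pi\Lambda\|\le\sqrt\ell$, this term has trace norm $O(\ell^{-1/2})$. By contractivity, $\Theta\sigma(t)\Theta\to0$, and so $\sigma=0$.
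\hfill$\Box$

In the remaining lemmas, $\mathcal P$ is given by Manley--Rowe invariants. We regard $\mathbb C^n$ as a real space with inner product $\alpha\cdot\beta=\re\alpha^\dagger\beta$. A doubled-up matrix acts by $\alpha\mapsto X_1\alpha+X_2\bar\alpha$. Let $A$ and $C$ be the maps given by $F$ and $E$, and let $B=-\imath C^T$, where transposes of such maps refer to the real inner product. We call $\alpha$ \emph{generic} if all $\alpha_j\ne0$. A vector $\xi$ is \emph{admissible} at $\alpha$ if $P\alpha\cdot\xi=0$ for all $P\in\mathcal P$, and $\xi_j=0$ whenever $\alpha_j=0$.

We use the S-lemma \cite{PT} in the following form. If a real quadratic form $\Phi_1$ takes a positive value, and a second form $\Phi_2$ is non-positive wherever $\Phi_1>0$, then $\Phi_2+\tau\Phi_1\le0$ for some $\tau\ge0$. The treatment of case (iii) below adapts the idea behind exact semidefinite relaxations on trees; e.g., see \cite{SL}.

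\begin{lemma}
\label{Lray}
Assume (i), (ii) or (iii). Let $\lambda<\lambda_*$, with $A-\lambda$ Hurwitz. Then there are $\alpha\ne0$, $\nu\ge\lambda$ and $w$ with $|w|\le|C\alpha|/\gamma$ such that $(\nu-A)\alpha-Bw$ is admissible at $\alpha$.
\end{lemma}

\noindent{\em Proof:}
For $\alpha\in\mathbb C^n$ and $w\in\ran C$, define
\begin{align*}
\Psi&=\gamma^{-2}|C\alpha|^2-|w|^2,\\
\Phi_P^\lambda&=2P\alpha\cdot\left((A-\lambda)\alpha+Bw\right).
\end{align*}
Maximizing over $w$ and scaling $P$ shows that (\ref{qmi}) is solvable exactly when $\Phi_P^\lambda+\tau\Psi$ is negative-definite for some $P>0$ in $\mathcal P$ and $\tau\ge0$. We first reduce, by induction on $n$, to the case in which
\begin{equation}
\label{irr}
\Phi_P^\lambda+\tau\Psi\le0,\ P\in\mathcal P,\ \tau\ge0\ \Longrightarrow\ P=0.
\end{equation}

Suppose that $(P,\tau)$ violates (\ref{irr}). Setting $w=0$ gives $P\ge0$, since $A-\lambda$ is Hurwitz. The kernel $Z$ of $P$ is a proper coordinate subspace. For $\alpha\in Z$, the non-positive form $\Phi_P^\lambda+\tau\Psi$ is non-negative at $(\alpha,0)$, so this point lies in its null space. Hence $\tau CZ=0$ and $AZ\subset Z$. If $\tau=0$, the form is affine in $w$, which forces $PB=0$. Then $\ran C^T\subset Z$ and $CZ=\ran C$. In either case $BCZ\subset Z$. Thus $A$, $C$ and $\mathcal P$ restrict to a system on $Z$, which again satisfies (i), (ii) or (iii).

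Fix $\lambda'\in(\lambda,\lambda_*)$. The form $\Phi_P^{\lambda'}+\tau\Psi$ is non-positive and vanishes only at points of $Z\times CZ$. Since $\lambda'<\lambda_*$, we have $Z\ne0$. If $(P',\tau')$ solved the restricted problem at $\lambda'$, then $(P+\epsilon P',\tau+\epsilon\tau')$ would solve the full problem at $\lambda'$ for small $\epsilon>0$. This is impossible. So the restricted system satisfies the hypotheses of the lemma, and its $\alpha,\nu,w$ serve for the full system.

From now on we assume (\ref{irr}) and omit the superscript $\lambda$.

\emph{Case (i).} Let $P>0$ span $\mathcal P$. If $C\ne0$, the S-lemma and (\ref{irr}) give a point with $\Psi>0$ and $\Phi_P>0$. If $C=0$, (\ref{irr}) gives a point with $\Phi_P>0$. In both cases we can perturb $\alpha$ to be generic, and take $\nu=\lambda+\Phi_P/(2P\alpha\cdot\alpha)$.

\emph{Case (ii).} Choose a basis $P_1,P_2>0$ of $\mathcal P$, and put $\nu_k=\lambda+\Phi_{P_k}/(2P_k\alpha\cdot\alpha)$. It suffices to find a generic $\alpha$ with $\nu_1=\nu_2>\lambda$. Suppose there is none. Let $O_k$ be the set of generic $\alpha$ with $\Phi_{P_k}>0$, which is non-empty by (\ref{irr}). The positivity set of a quadratic form is connected modulo $\alpha\mapsto-\alpha$. Removing finitely many subspaces of real codimension two preserves this property. Hence the even function $\nu_1-\nu_2$ has constant sign on each $O_k$.

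If $\nu_2>\nu_1$ on $O_1$, then $\Phi_{P_2}\ge0$ wherever $\Phi_{P_1}>0$. The S-lemma gives $\Phi_{\tau P_1-P_2}\le0$, contrary to (\ref{irr}). So $\nu_1>\nu_2$ on $O_1$, and likewise $\nu_2>\nu_1$ on $O_2$. These sets are therefore disjoint, and $\Phi_{P_2}\le0$ wherever $\Phi_{P_1}>0$. Now the S-lemma gives $\Phi_{\tau P_1+P_2}\le0$, again contrary to (\ref{irr}).

\emph{Case (iii).} After an isometric change of $w$, we may take $C=(C^TC)^{1/2}$, which is real and diagonal. By (\ref{irr}), the closed convex cone of forms $\Phi_P+\tau\Psi$ meets the cone of non-positive forms only at zero. Separating these cones gives a random vector $(\alpha',w')$ with positive-definite second moments, such that $\mathbb E\Psi\ge0$ and $\mathbb E\Phi_P=0$ for all $P\in\mathcal P$.

Each $\Phi_P$ is a linear combination of the quantities $|\alpha_j|^2$, $\im(\bar\alpha_jw_j)$ and $\im m_e(\alpha)$. Here $m_e$ is the term $c\bar\alpha_j\alpha_k$ or $c\alpha_j\alpha_k$ belonging to the edge $e$. We match all their expectations at one point. Put $|\alpha_j|^2=\mathbb E|\alpha_j'|^2>0$. By the Cauchy--Schwarz inequality, $|\mathbb E\im m_e(\alpha')|\le|c||\alpha_j||\alpha_k|$. Working outwards from a root of each tree, we can therefore choose the phases so that $\im m_e(\alpha)=\mathbb E\im m_e(\alpha')$. Finally, let
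\[
w_j=\imath\alpha_j|\alpha_j|^{-2}\,\mathbb E\im(\bar\alpha_j'w_j').
\]
Then $|w_j|^2\le\mathbb E|w_j'|^2$. At the point $(\alpha,w)$ we have $\Psi\ge0$ and $\Phi_P=0$ for all $P\in\mathcal P$, so we take $\nu=\lambda$.
\hfill$\Box$

We next realize admissible vectors by resonant Hamiltonians. The coherent state transform $\hat\psi(\alpha)=\pi^{-n/2}\langle\alpha|\psi\rangle$ is an isometry into $L^2(\mathbb C^n)$. The anti-Wick quantization of a function $h$ is defined by $\langle\psi',\Op(h)\psi\rangle=\int h\,\overline{\hat\psi'}\hat\psi$; e.g., see \cite{Fol}. Write
\[
X_h=-\imath\,\partial h/\partial\bar\alpha,\qquad
\mu(\alpha)=\Omega\,[\,|\alpha_1|^2\ \cdots\ |\alpha_n|^2]^T,
\]
and $Q_k=\Op(\mu_k)=\sum_j\Omega_{kj}a_ja_j^*$. The definition gives $\|\Op(h)\psi\|\le\|h\hat\psi\|$. For real $h\in C^1$ with polynomially bounded gradient, differentiating the action of displacements and phase rotations on coherent states gives
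\begin{equation}
\label{aw}
\begin{split}
\imath[\Op(h),a]&=\Op(X_h),\\
\imath[\Op(h),Q_k]&=\Op(\nabla\mu_k\cdot X_h).
\end{split}
\end{equation}

Let $\mathcal H$ be the space of real functions which are smooth away from the origin, positively homogeneous of degree two, and satisfy $\nabla\mu_k\cdot X_h=0$ for all $k$. For $h\in\mathcal H$, the field $X_h$ is globally Lipschitz and $\Op(h)\in\mathcal R$. Since $\Op(h)$ commutes with $Q_1$ and is bounded relative to it, it preserves $\mathcal S$.

\begin{lemma}
\label{Lh}
If $\xi$ is admissible at $\alpha\ne0$, then $X_h(\alpha)=\xi$ for some $h\in\mathcal H$. For generic $\alpha$, we can choose $h$ continuously in $(\alpha,\xi)$ from a fixed finite dimensional space.
\end{lemma}

\noindent{\em Proof:}
The vectors in $\ker\Omega$ which vanish wherever $\alpha$ does form a space with an integer basis. For a basis vector $k$ with positive and negative parts $k^\pm$, put
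\[
m_k(\beta)=|\beta|^{2-\sum_j|k_j|}\prod_j\beta_j^{k_j^+}\bar\beta_j^{k_j^-}.
\]
For $h=\re(cm_k)$, differentiation gives
\[
2\re\left(\bar\beta_jX_h(\beta)_j\right)=-k_j\im(cm_k(\beta)).
\]
Thus $h\in\mathcal H$. Also $m_k(\alpha)\ne0$, and $X_h(\alpha)_j=0$ whenever $\alpha_j=0$. By admissibility, the vector with entries $\re(\bar\alpha_j\xi_j)$ is a real combination of the basis vectors. It is therefore matched by a sum of these functions, with each $c$ an imaginary multiple of $1/m_k(\alpha)$. The remaining part of $\xi_j$ is a real multiple of $\imath\alpha_j$, which we supply by adding a multiple of $|\beta_j|^2$. All the coefficients are continuous for generic $\alpha$.
\hfill$\Box$

In what follows, $\Delta$ denotes a real-linear symmetric map with $\|\Delta\|\le1/\gamma$. We put $f_\Delta=\Op(C\alpha\cdot\Delta C\alpha)$ and $A_\Delta=A+B\Delta C$. Up to a constant, $f_\Delta=\frac12x^\dagger E^\dagger\Delta Ex$, so $f_\Delta\in\mathcal W$ by (\ref{ids}), even if $\delta=0$. Any $w$ with $|w|\le|C\alpha|/\gamma$ equals $\Delta C\alpha$ for a scaled reflection $\Delta$. The last lemma is a classical limit in the spirit of \cite{Hepp}.

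\begin{lemma}
\label{Lcl}
Let $f=f_\Delta$ and $g=\Op(h)$, where $\Delta$ and $h\in\mathcal H$ are constant or piecewise constant in time. Let $\beta(t)$ solve
\begin{equation}
\label{ode}
\dot\beta=A_\Delta\beta+X_h(\beta).
\end{equation}
If the initial state is the coherent state $|R\beta(0)\rangle$, then for each $t$ we have $R^{-2}\langle x^\dagger x\rangle_t\to2|\beta(t)|^2$ as $R\to\infty$.
\end{lemma}

\noindent{\em Proof:}
Since $g$ commutes with $Q_1$, the operator $\mathcal G(Q_1^k)$ is a polynomial of degree at most $2k$ in $x$. It is therefore bounded above by a multiple of $Q_1^k$. By Lemma \ref{Lwp}, all moments of the solution are locally bounded. Hence (\ref{master}) extends by truncation to every polynomial $X$.

First take $R=1$ and put $D(t)=\langle(a-\beta)^\dagger(a-\beta)\rangle_t$. The quadratic Hamiltonian and the coupling contribute the drift $A_\Delta$ and a constant diffusion. So (\ref{aw}) and (\ref{ode}) give
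\[
\dot D\le K(D+1)+2\re\left\langle(a-\beta)^\dagger\Op\left(X_h-X_h(\beta)\right)\right\rangle_t.
\]
Now $X_h$ is Lipschitz and $\langle\Op(|\alpha-\beta|^2)\rangle_t=D+n$. By the Cauchy--Schwarz inequality, the last term is at most $K(D+n)$. Since $D(0)=0$, Gronwall's inequality bounds $D(t)$ independently of the solution $\beta$. By homogeneity, $R\beta$ also solves (\ref{ode}). Hence $\langle a^\dagger a\rangle_t^{1/2}-R|\beta(t)|$ is bounded in $R$, and the result follows from $x^\dagger x=2a^\dagger a+n$.
\hfill$\Box$

\noindent{\em Proof of Theorem \ref{T1}.}
(a) Let $P>0$ in $\mathcal P$ solve (\ref{qmi}). The first term on the right of (\ref{sector}) is at most $\|EJPx\psi\|^2+\gamma^{-2}\|Ex\psi\|^2$, and $[V_P,g]=0$. So (\ref{ids}) and (\ref{qmi}) give an $\epsilon>0$ such that, for unit vectors $\psi$,
\[
\langle\psi,(\mathcal G(V_P)-2\lambda V_P)\psi\rangle\le-\epsilon\|x\psi\|^2+\delta\|P\|\|x\psi\|+K.
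\]
The right side is bounded above independently of $\psi$, $f$ and $g$. Lemma \ref{Lwp} with $V=V_0=V_P$ now gives the result, since $V_P$ lies between positive multiples of $x^\dagger x$.

(b) We construct a solution of (\ref{ode}) with $|\beta(t)|\ge c'e^{\lambda t}$ and $c'>0$. If $A-\lambda$ is not Hurwitz, one exists with $\Delta=0$ and $h=0$. Otherwise, take $\alpha,\nu,w$ from Lemma \ref{Lray}. Choose $\Delta$ with $\Delta C\alpha=w$, and use Lemma \ref{Lh} to choose $h$ with $X_h(\alpha)=(\nu-A)\alpha-Bw$. Then $\beta(t)=e^{\nu t}\alpha$ solves (\ref{ode}). In both cases, Lemma \ref{Lcl} gives (\ref{lower}).

Suppose that $\lambda_*\ge0$ and (\ref{ms}) holds. Take $\lambda\in(-c_2/2,0)$ and let the initial energy tend to infinity. This gives $ce^{2\lambda t}\le c_1e^{-c_2t}$ for all $t$, which is false.

Finally, let $0<\lambda<\lambda_*$. For $k=1,2,\ldots$, choose $R_k\ge1$ so that the state $|R_k\beta(0)\rangle$ has energy at least $R_k^2|\beta(k)|^2$ at time $k$. Mix these states with weights $1/(2k^2R_k^2)$, and give the remaining weight to the vacuum. The mixture has finite energy. By linearity and uniqueness, its energy at time $k$ is at least $|\beta(k)|^2/(2k^2)$, which is unbounded.
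\hfill$\Box$

\section{Robust Stability with an Arbitrary Number of Invariants}
\label{sec:general}
In this section, we drop conditions (i)--(iii) by allowing the Lyapunov operator to be a nonlinear function of the invariants. The uncertainty description changes in two ways. First, $f$ belongs to the set $\mathcal W_0$ of operators $\Op(\phi\circ C)$, where $\phi\in C^1$ is real and
\[
|\partial\phi/\partial\bar z|\le|z|/\gamma+\delta_0
\]
for a fixed $\delta_0\ge0$. Lemma \ref{Lwp} applies to these operators by (\ref{aw}). Second, $f$ and $g$ may be \emph{switched}, that is, piecewise constant with finitely many changes in bounded time intervals. Let $\mathcal C$ be the cone $\mu(\mathbb C^n)\subset\mathbb R^r$.

\begin{theorem}
\label{T2}
Let $\mathcal P$ be given by any number of Manley--Rowe invariants. The following statements are equivalent.
\begin{enumerate}
\item The bound (\ref{ms}) holds, with common constants, for all switched $f\in\mathcal W_0$ and $g\in\mathcal R$.
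\item There is a positive $C^1$ function $u$, homogeneous of degree one on an open cone containing $\mathcal C\setminus\{0\}$, such that $v=u\circ\mu$ satisfies
\begin{equation}
\label{hj}
\nabla v\cdot A\alpha+\gamma^{-1}|B^T\nabla v|\,|C\alpha|<0\quad\forall\alpha\ne0.
\end{equation}
\end{enumerate}
Moreover, $u(q)$ can then be taken to be a polynomial divided by a power of $q_1$.
\end{theorem}

\noindent{\em Proof that 2) implies 1):}
Approximate $u$ in $C^1$ by a polynomial near the compact set $\mathcal C\cap\{q_1=1\}$, and extend from $\{q_1=1\}$ by homogeneity. This preserves positivity and (\ref{hj}). So we may assume that $u$ is a linear combination of products $q_{k_1}q_1^{-1}q_{k_2}\cdots q_1^{-1}q_{k_d}$. The operator $V=u(Q)$ commutes with $g$ and lies between positive multiples of $x^\dagger x$. The Leibniz rule gives a finite sum
\begin{equation}
\label{leib}
[Z,V]=\sum_l\eta_l(Q)[Z,Q_{k(l)}]\eta_l'(Q).
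\end{equation}
Here $\eta_l,\eta_l'$ are real, continuous and homogeneous of degree zero on $\mathcal C\setminus\{0\}$, and $\sum_{l:k(l)=k}\eta_l\eta_l'=\partial u/\partial q_k$.

We need two estimates. For any such $\eta$, any $\epsilon>0$ and $s\in\{0,1\}$,
\begin{multline}
\label{est1}
\|(1+|\alpha|)^s(\widehat{\eta(Q)\psi}-\eta(\mu)\hat\psi)\|\\
\le\epsilon\|Q_1^{s/2}\psi\|+K_\epsilon\|Q_1^{(s-1)/2}\psi\|.
\end{multline}
Indeed, distinct number states give orthogonal functions on the left, because their angular dependence differs. For the state with occupation numbers $k_j$, the $|\alpha_j|^2$ are independent gamma variables under $|\hat\psi|^2$, with mean and variance $k_j+1$. The value of $Q$ is the mean of $\mu$. By concentration of these variables, the left side is $o(|k|^{s/2})$ as $|k|\to\infty$, which proves (\ref{est1}). Also,
\begin{equation}
\label{est2}
\widehat{a_j^*\psi}=\bar\alpha_j\hat\psi,\qquad\|\widehat{a_j\psi}-\alpha_j\hat\psi\|=\|\psi\|.
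\end{equation}
The second identity follows by expanding the square.

Up to a constant, $H-g=\Op(h_0)$ with $|\nabla h_0|\le K(1+|\alpha|)$. By (\ref{aw}) and (\ref{leib}), $\langle\psi,\mathcal G(V)\psi\rangle$ is the sum over $l$ of
\begin{multline*}
\langle\eta_l(Q)\psi,\Op(\nabla\mu_{k(l)}\cdot X_{h_0})\eta_l'(Q)\psi\rangle\\
+\sum_i\re\langle\eta_l(Q)L_i\psi,[Q_{k(l)},L_i]\eta_l'(Q)\psi\rangle.
\end{multline*}
Both $L_i$ and $[Q_k,L_i]$ are linear in $x$. So (\ref{est1}) and (\ref{est2}) let us replace each operator by the corresponding function of $\alpha$, and integrate against $|\hat\psi|^2$. For any $\epsilon>0$, the error is at most $\epsilon\|x\psi\|^2+K_\epsilon\|\psi\|^2$, uniformly in $f$.

By (\ref{ids}), the function multiplying $\eta_l\eta_l'$ is $\nabla\mu_{k(l)}\cdot(A\alpha+Bw)$, where $w=(\partial\phi/\partial\bar z)(C\alpha)$. The full integrand is therefore $\nabla v\cdot(A\alpha+Bw)$. By (\ref{hj}) and homogeneity, this is at most $K-c|\alpha|^2$ with $c>0$. Taking $\epsilon$ small gives $\mathcal G(V)\le-c'V+b$, with $c'>0$ and $b$ independent of $f$ and $g$. Lemma \ref{Lwp}, applied between switching times, gives 1).

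\noindent{\em Proof that 1) implies 2):}
As is usual for converse Lyapunov theorems \cite{LSW}, we take a supremum over trajectories and then smooth it. The smoothing needs care, because the level sets of $\mu$ need not depend on $q$ in a Lipschitz way.

By Lemma \ref{Lcl}, all switched solutions of (\ref{ode}) satisfy
\begin{equation}
\label{cldecay}
|\beta(t)|^2\le c_1e^{-c_2t}|\beta(0)|^2.
\end{equation}
Define a \emph{jump} to be the time-one map of $\dot\beta=X_{h_t}(\beta)$, where $h_t$ varies continuously in a finite dimensional subspace of $\mathcal H$. Two generic points with the same value of $\mu$ are joined by a smooth path of such points, obtained by interpolating squared moduli and phases. By Lemma \ref{Lh}, a jump maps one to the other. Replacing $h_t$ by piecewise constant approximations of $\epsilon^{-1}h_{t/\epsilon}$ shows that each jump is a locally uniform limit of time-$\epsilon$ maps of (\ref{ode}), as $\epsilon\to0$. Hence (\ref{cldecay}) holds along all finite concatenations of flows $e^{tA_\Delta}$ and instantaneous jumps.

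For generic $\alpha$, take the supremum of $e^{c_2t}|\beta(t)|^2$ over all such concatenations starting at $\alpha$. It is lower semicontinuous and depends only on $\mu(\alpha)$. It thus defines a measurable function $u_0$ on the interior of $\mathcal C$, homogeneous of degree one, with $|\alpha|^2\le u_0(\mu(\alpha))\le c_1|\alpha|^2$. Also,
\begin{equation}
\label{dpp}
u_0(\mu(e^{tA_\Delta}\beta))\le e^{-c_2t}u_0(\mu(\beta))
\end{equation}
whenever $t\ge0$ and both points are generic.

Choose a smooth probability density $\varrho$ with compact support in $(0,1)^n$, such that
\begin{equation}
\label{flat}
\sum_j\int|\partial_j(y_j\varrho)|\,dy\le\epsilon.
\end{equation}
This holds if the $\log y_j$ are independent, each with a sufficiently dilated bump density. Define
\[
u(q)=\int u_0(q+q_1\Omega y)\varrho(y)\,dy.
\]
The variable $\Omega y$ has a smooth density with compact support in the interior of $\mathcal C$. So $u$ is smooth and homogeneous on an open cone containing $\mathcal C\setminus\{0\}$. Moreover $u(q)\ge cq_1$, with $c>0$ independent of $\epsilon$.

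Fix $\Delta$ and any $\alpha$ with $\mu_1(\alpha)=1$. Put $q=\mu(\alpha)$, $U(y)=u_0(q+\Omega y)$ and $d_j(\beta)=2\re(\bar\beta_j(A_\Delta\beta)_j)$. Choose unit complex numbers $e_j$ with $\re(\bar\alpha_je_j)=0$. For each choice of signs, the point
\[
\beta_j(y)=\alpha_j\pm\sqrt{y_j}\,e_j
\]
is generic, and $|\beta_j|^2=|\alpha_j|^2+y_j$. Applying $e^{tA_\Delta}$ to $\beta$ moves the vector $y=(|\beta_j|^2-|\alpha_j|^2)_j$ smoothly, with initial velocity $d(\beta(y))$. Integrate (\ref{dpp}) against $\varrho$, change variables and differentiate at $t=0$. This gives
\[
-\int U\dv\left(\varrho\,d(\beta(y))\right)dy\le-c_2u(q).
\]
Now average over the $2^n$ choices of signs. The form $d_j$ is quadratic and vanishes on vectors whose $j$th entry is zero. So its average is $d_j(\alpha)+b_jy_j$, where $|b_j|\le2\|A_\Delta\|$.

On the other hand, put $b_0=(\Omega d(\alpha))_1$. Then
\[
u(q+t\Omega d(\alpha))=\int U\left(y+td(\alpha)+tb_0y\right)\varrho(y)\,dy.
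\]
Differentiating in the same way, and comparing, we obtain
\begin{align*}
\nabla v\cdot A_\Delta\alpha&=-\int U\dv\left(\varrho\,(d(\alpha)+b_0y)\right)dy\\
&\le-c_2u(q)+\sum_j(b_j-b_0)\int U\partial_j(y_j\varrho)\,dy.
\end{align*}
By (\ref{flat}), this is at most $-c_2c+K\epsilon$, where $K$ is independent of $\alpha$, $\Delta$ and $\epsilon$. Taking $\epsilon$ small and maximizing over $\Delta$ gives (\ref{hj}).
\hfill$\Box$

We can now show that case (ii) of Theorem \ref{T1} does not extend to $r=3$. Let $n=r=3$, so that each photon number is an invariant, and let $E=0$ and $\delta=0$. Then $\mathcal W\subset\mathcal R$. With $\omega=e^{2\pi\imath/3}$, define modes $b_0,b_1,b_2$ by $a_j=3^{-1/2}\sum_k\omega^{jk}b_k$. Take the nominal Hamiltonian $2\imath(b_0^*b_1^*-b_0b_1)$ and
\[
L=[\sqrt2(b_0-2b_1^*)\quad4b_1\quad\sqrt2b_2]^T.
\]
The amplitudes of these modes obey $\dot\beta_0=-\beta_0+4\bar\beta_1$, $\dot\beta_1=-4\beta_1$ and $\dot\beta_2=-\beta_2$. Writing $I_j=|\alpha_j|^2$, we have
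\[
\textstyle\sum_j\dot I_j=-2|\beta_0-2\bar\beta_1|^2-2|\beta_2|^2.
\]
This vanishes only on the plane $\beta=(2\zeta,\bar\zeta,0)$, $\zeta\in\mathbb C$. There,
\[
I_j=\tfrac53|\zeta|^2+\tfrac43\re(\omega^{-j}\zeta^2),\quad\dot I_j=-4\re(\omega^{-j}\zeta^2),
\]
and so $\sum_jI_j\dot I_j=-8|\zeta|^4$. By compactness of the unit sphere,
\[
v=\Big(\big(\textstyle\sum_jI_j\big)^2+\epsilon\sum_jI_j^2\Big)^{1/2}
\]
satisfies (\ref{hj}) for small $\epsilon>0$. Quartic corrections to the energy are used in a similar way for fluid flows in \cite{GC}.

Now add the coupling operators $\sqrt{2\kappa}\,a_j^*$, which replace $A$ by $A+\kappa$. For small $\kappa>0$, (\ref{hj}) still holds, so the system is robustly mean square stable. However, on the above plane, the average of $\dot I_j-2\kappa I_j$ over $\arg\zeta$ is zero for each $j$. Hence $\lambda_*\ge\kappa>0$.

\section{Global Robust Stability of an Optical Parametric Amplifier}
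\label{sec:OPA}
The OPA model in \cite{P13} has a fundamental mode $a_1$ and a second harmonic mode $a_2$. Its data are $M=0$, $L_j=\sqrt{\kappa_j}\,a_j$ with $\kappa_j>0$, and $z=a^\#$. The interaction is
\[
g=\imath\chi\left(a_2^*a_1^2-(a_1^*)^2a_2\right).
\]
For $\chi\ne0$, this operator obeys no global sector bound. However, it commutes with $a_1^*a_1+2a_2^*a_2$, and so belongs to $\mathcal R$ with $\Omega=[1\ 2]$. Detunings, Kerr terms and higher order resonant terms also belong to $\mathcal R$. The term $f$ is then free to describe the pump and any sector bounded modelling error.

Since $r=1$, Theorem \ref{T1} is exact. Here $E^\dagger E=I$ and $P=\theta\diag(1,2,1,2)$, so (\ref{qmi}) with $\lambda=0$ becomes
\[
\gamma^{-2}<\min\{\theta(\kappa_1-\theta),\ 2\theta(\kappa_2-2\theta)\}.
\]
The right side is largest at $\theta=\kappa_1/2$ if $\kappa_2\ge\frac54\kappa_1$, and at $\theta=\kappa_2/4$ if $\kappa_1\ge\frac54\kappa_2$. Otherwise it is largest at the crossing point $\theta=(2\kappa_2-\kappa_1)/3$. Hence the uncertain OPA is robustly mean square stable if and only if $\gamma>\gamma_*$, where
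\[
\gamma_*=\begin{cases}
\dfrac{3}{\sqrt{2(2\kappa_1-\kappa_2)(2\kappa_2-\kappa_1)}},&\frac45<\frac{\kappa_2}{\kappa_1}<\frac54,\\[3mm]
\dfrac{2}{\min\{\kappa_1,\kappa_2\}},&\mbox{otherwise.}
\end{cases}
\]

The analysis in \cite{P13} requires $\gamma>4/\min\{\kappa_1,\kappa_2\}$, and assumes that the cavity fields stay in a bounded region depending on $\chi$. In contrast, $\gamma_*<2.13/\min\{\kappa_1,\kappa_2\}$, and for $\gamma>\gamma_*$ the bound (\ref{ms}) holds for all initial states of finite energy, with constants independent of $\chi$. Note that necessity refers to the whole uncertainty class, and not to one fixed value of $\chi$. The resonant Hamiltonians which prove it consist of detunings and the saturated interaction $\Op(\re(c\alpha_1^2\bar\alpha_2)/|\alpha|)$.

The non-degenerate OPA, with interaction $\imath\chi(a_3^*a_1a_2-a_1^*a_2^*a_3)$, has two invariants, with weights $[1\ 1\ 2]$ and $[1\ {-1}\ 0]$. With $M$, $L$ and $z$ of the same form as above it is acyclic, so (\ref{qmi}) is exact for this system as well.

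\section{Conclusions}
We have extended the robust stability theorem of \cite{P13}, in a corrected form, to Hamiltonians containing resonant terms of arbitrary degree and size. For Manley--Rowe invariants, the resulting matrix inequality is exact with one invariant, with two invariants and zero sector gain, and for acyclic systems. It can be conservative with three invariants. For switched perturbations with an anti-Wick sector bounded part, rational functions of the invariants give an exact test in all cases. We have not determined whether the matrix inequality is always necessary when $r=2$ and $E\ne0$, or whether (\ref{hj}) remains necessary for time-invariant perturbations.

\end{document}
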